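# Exact Worst-Case Gain of the Line Search in the Accelerated Modified Levenberg-Marquardt Method under a Łojasiewicz Gradient Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated modified Levenberg-Marquardt (LM) method of Fan chooses the length of its second step by a line search capped by a constant $\hat\alpha$. We determine what this line search gains at singular solutions where convergence can be sublinear. We assume a Łojasiewicz gradient inequality of order $\gamma$, a Hölderian Jacobian of order $v$ with $\gamma(1+v)\le1$, and an LM exponent $0<\delta<2-\gamma-(1-\gamma)/v$. The case $\delta=v=1$, $\gamma<1/2$ is included under a condition on second derivatives. The residuals are then $O(k^{-1/(2-2\gamma-\delta)})$, and we find the exact worst-case constant. Compared with the LM method, the asymptotic worst-case number of iterations is divided by $1+\hat\alpha$ if $\delta<2\gamma v$, but only by $1+\min\{\hat\alpha,3+2\sqrt2\}$ if $\delta\ge2\gamma v$. A cycle of $P$ Chebyshev caps gives the factor $1+2P$ in both cases.

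**Key words:** *nonlinear equations, Levenberg-Marquardt method, line search, Hölderian local error bound, Łojasiewicz inequality, convergence rate*

**Mathematics Subject Classification:** *65K05, 65H10, 90C30*

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and suppose that the equation

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All norms are 2-norms, and $F_k=F(x_k)$, $J_k=J(x_k)$. The Levenberg-Marquardt (LM) method for (1.1) uses the step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k=\mu_k\|F_k\|^\delta . \tag{1.2}$$

Under a local error bound and with a Lipschitz Jacobian, it converges quadratically for $\delta\in[1,2]$ [8, 13]. Fan [6] reused the matrix in (1.2) for a second step

$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+d_k, \tag{1.3}$$

and obtained cubic convergence. The accelerated method [7] takes the trial step $d_k+\alpha_k\hat d_k$, where $\alpha_k$ comes from a line search on the linear model and is capped by a constant $\hat\alpha$.

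Wang [11] analyzed the accelerated method when $J$ is Hölderian continuous of order $v$ and $F$ satisfies the Hölderian local error bound

$$c\,dist(x,X^*)\le\|F(x)\|^\gamma, \tag{1.4}$$

with $\gamma(1+v)>1$. The one-step and modified methods are treated under such bounds in [12, 15].

The orders obtained in [7, 11] do not depend on $\hat\alpha$. Indeed, the estimates in [11] only use that the step size is bounded and is no worse for the model than $\alpha_k=1$. So these results do not say how much the line search accelerates, or how large the cap should be.

We answer both questions in the complementary range $\gamma(1+v)\le1$. This range contains every isolated solution at which (1.4) holds and the Jacobian is singular [2, Proposition 1]. We work with the following differential form of (1.4).

**Definition 1.1.** $F$ satisfies the *gradient inequality* of order $\gamma\in(0,1)$ with constant $c>0$ at $x^*\in X^*$ if

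$$\liminf_{x\to x^*,\ F(x)\ne0}\big\|\nabla\big(\|F\|^\gamma\big)(x)\big\|\ge c. \tag{1.5}$$

This is the Łojasiewicz gradient inequality for $\|F\|^2$. It implies (1.4) locally with any smaller constant (Lemma 2.2), and every real analytic $F$ satisfies it for some $\gamma$ [9]. Under this inequality, Ahookhosh, Aragón Artacho, Fleming and Vuong [2] proved local convergence and rate estimates for a one-step LM method. To our knowledge, neither a sharp constant nor a gain from the line search has been established in this setting.

Let $q=2-2\gamma-\delta$, and let $\mu_0$ be the lower bound on $\mu_k$. Assume (1.5), $\gamma(1+v)\le1$ and $0<\delta<2-\gamma-(1-\gamma)/v$. For a Lipschitz Jacobian the last condition reads $0<\delta<1$. We also allow $\delta=v=1$, $\gamma<1/2$ under the second-order condition in Assumption 3.1. We prove that every run converging to $x^*$ satisfies

$$\limsup_{k\to\infty}k\|F_k\|^q\le\frac{\mu_0\gamma^2}{qc^2(1+\beta)},\qquad
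\beta=\begin{cases}\hat\alpha,&\delta<2\gamma v,\\ \min\{\hat\alpha,\,3+2\sqrt2\},&\delta\ge2\gamma v,\end{cases} \tag{1.6}$$

and that the bound is attained for every $\hat\alpha$. The LM method corresponds to $\hat\alpha=0$ and the modified method to $\hat\alpha=1$.

For $\delta\ge2\gamma v$, the line search therefore improves the worst case of the modified method by a factor of at most $2+\sqrt2$, and $3+2\sqrt2$ is the smallest cap that achieves this factor. The obstruction is a stable zigzag. In a two-dimensional example, $\alpha_k\to3+2\sqrt2$ from an open set of starting points, however large the cap is. We also show that varying the cap periodically removes this barrier, with no additional evaluations or linear systems.

The zigzag is related to that of steepest descent [3], and the periodic caps are Young's Chebyshev step sizes [14]. The number $1+\sqrt2$, whose square is $3+2\sqrt2$, also governs the step size schedules of [4]. Here it comes from the elementary inequality (3.10).

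Section 2 states the algorithm and proves local convergence. Section 3 proves the upper bounds, Section 4 shows that they are attained, and Section 5 contains concluding remarks.

## 2 Local Convergence of the Accelerated LM Algorithm Under the Gradient Inequality

If $\hat d_k\neq0$, then $J_k\hat d_k\ne0$, and $\|F(y_k)+\alpha J_k\hat d_k\|$ is minimized at

$$\tilde\alpha_k=1+\frac{\lambda_k\|\hat d_k\|^2}{\|J_k\hat d_k\|^2}.$$

If $\hat d_k=0$, put $\tilde\alpha_k=1$. Given a cap $\hat\alpha_k\ge0$, let

$$\alpha_k=\min\{\hat\alpha_k,\tilde\alpha_k\},\qquad s_k=d_k+\alpha_k\hat d_k. \tag{2.1}$$

The actual and predicted reductions are

$$Ared_k=\|F_k\|^2-\|F(x_k+s_k)\|^2,$$

$$Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2 .$$

**Algorithm 2.1.** Choose $x_1\in R^n$, $\delta>0$, $\mu_1\ge\mu_0>0$, $0<p_0<p_1<p_2<1$, $a_1>1>a_2>0$, and a bounded sequence of caps $\hat\alpha_k\geq0$. Start with $k=1$.

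*Step 1.* Stop if $J_k^TF_k=0$. Otherwise compute $s_k$ from (1.2), (1.3) and (2.1).

*Step 2.* Let $r_k=Ared_k/Pred_k$. If $r_k\ge p_0$, call the iteration successful and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$.

*Step 3.* Put

$$\mu_{k+1}=\begin{cases}a_1\mu_k,&r_k<p_1,\\ \mu_k,&p_1\le r_k\le p_2,\\ \max\{a_2\mu_k,\mu_0\},&r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 1.

For a constant cap $\hat\alpha_k=\hat\alpha\ge1$, this is the algorithm of [7, 11]. For $\hat\alpha_k=0$ it is the LM method with the usual ratio test.

**Assumption 2.1.** Let $x^*\in X^*$.

(a) There are $v\in(0,1]$ and $\kappa_{hj}>0$ such that $\|J(x)-J(y)\|\le\kappa_{hj}\|x-y\|^v$ for $x,y$ near $x^*$.

(b) The gradient inequality (1.5) holds at $x^*$.

(c) $q:=2-2\gamma-\delta>0$ and $v(\gamma+q)\ge1-\gamma$.

We drop the index $k$ when only one iteration is involved, so that $F$ and $J$ without an argument mean $F_k$ and $J_k$. Define

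$$f=\|F\|,\quad H=J^TJ+\lambda I,\quad Q=I-\lambda H^{-1},\quad \|h\|_H=\|H^{1/2}h\|,$$

$$u=H^{-1/2}J^TF,\quad \hat u=H^{-1/2}J^TF(y),\quad E=\|u\|,\quad e(h)=F(x+h)-F-Jh .$$

Then $Q=H^{-1/2}J^TJH^{-1/2}$ has its spectrum in $[0,1]$, and $\|JH^{-1/2}\|\le1$. Near $x^*$ we have $\|e(h)\|\le\kappa_{hj}\|h\|^{1+v}$. Moreover,

$$H^{1/2}d=-u,\quad H^{1/2}\hat d=-\hat u,\quad \hat u=(I-Q)u+H^{-1/2}J^Te(d),\quad \tilde\alpha=\frac{\|\hat u\|^2}{\hat u^TQ\hat u}, \tag{2.2}$$

where the last formula applies when $\hat u\ne0$. Since $0\le\alpha\le\tilde\alpha$,

$$E^2=\max_h\{f^2-\|F+Jh\|^2-\lambda\|h\|^2\}\le f^2,\qquad Pred\ge E^2. \tag{2.3}$$

Finally,

$$Ared-Pred=\|F+Jd\|^2-\|F+Jd+e(d)\|^2+\|F+Js+e(d)\|^2-\|F+Js+e(s)\|^2. \tag{2.4}$$

The letter $C$ denotes positive constants independent of $x$ and $\mu\ge\mu_0$. The first lemma is a standard variational argument of Ekeland type [5].

**Lemma 2.2.** *Let (1.5) hold and $0<c'<c$. If $x\notin X^*$ is close enough to $x^*$ and $0<t\le f^\gamma/c'$, then some $h$ with $\|h\|\le t$ satisfies*

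$$\|F(x+h)\|^\gamma\le f^\gamma-c't.$$

*Proof.* Let $h$ minimize $\|F(x+h)\|^\gamma+c'\|h\|$ over $\|h\|\le t$. If $F(x+h)=0$, the claim is clear. If $\|h\|=t$, it follows by comparison with the point $0$. In the remaining case, minimality gives $\|\nabla(\|F\|^\gamma)(x+h)\|\le c'$, which (1.5) excludes near $x^*$. □

**Lemma 2.3.** *Under Assumption 2.1, there are a neighbourhood $U$ of $x^*$ and constants $C,\bar\mu$ such that, for $x\in U\setminus X^*$ and $\mu\ge\mu_0$,*

$$E^2\ge\frac{f^{2+q}}{C\mu},\qquad \|s\|_H\le CE, \tag{2.5}$$

*and $r>p_2$ whenever $\mu\ge\bar\mu$.*

*Proof.* Apply Lemma 2.2 with $c'=c/2$ and $t=\eta f^{\gamma+q}/\mu$, where $\eta>0$ is a small constant. It gives $\|F(x+h)\|\le f-c'tf^{1-\gamma}$. For $f\le1$, Assumption 2.1(c) gives $t^v\le(\eta/\mu_0)^vf^{1-\gamma}$. Hence, for small $\eta$,

$$\|F+Jh\|\le f-\tfrac{c'}2tf^{1-\gamma},\qquad \lambda\|h\|^2\le\eta tf^{2-\gamma}\le\tfrac{c'}4tf^{2-\gamma}.$$

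By (2.3), $E^2\ge\frac{c'}4tf^{2-\gamma}$, which is the first inequality in (2.5).

Now put $\bar t=E/\sqrt\lambda$. Then $\|d\|\le\bar t$ and

$$\frac{f^{\gamma+q}}{C\mu}\le \bar t\le\frac{f^{1-\delta/2}}{\sqrt{\mu_0}}. \tag{2.6}$$

Consequently

$$\omega:=\frac{f\bar t^{1+v}}{E^2}=\frac f{\lambda\bar t^{1-v}}\le C\mu^{-v}f^{v(\gamma+q)-(1-\gamma)}\le C\mu^{-v}.$$

Since $E\le f$, we obtain $\|e(d)\|\le C\bar t^{1+v}\le C\omega E\le CE$. By (2.2) and the boundedness of the caps, $\|s\|_H\le CE$. Thus $\|s\|\le C\bar t$ and $\|e(s)\|\le C\bar t^{1+v}$.

All four vectors in (2.4) have norm at most $Cf$, so $|Ared-Pred|\le Cf\bar t^{1+v}$. With (2.3), this gives $|r-1|\le C\omega\le C\mu^{-v}$. □

**Theorem 2.4.** *Under Assumption 2.1, if $x_1$ is close enough to $x^*$, then Algorithm 2.1 either stops at a solution or converges to one. In every infinite run converging to $x^*$, the sequence $\{\mu_k\}$ is bounded and*

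$$\|x_k-x^*\|=O(f_k^\gamma). \tag{2.7}$$

*Proof.* We use the usual length estimate for Łojasiewicz functions (cf. [1]). By (2.5) and (2.6),

$$E^2=\lambda\bar t^2\ge C^{-1}f^{2-\gamma}\bar t\ge C^{-1}f^{2-\gamma}\|s\|.$$

At a successful iteration with $x_k\in U$, concavity of $t\mapsto t^{\gamma/2}$ therefore gives

$$f_k^\gamma-f_{k+1}^\gamma\ge\frac\gamma2f_k^{\gamma-2}(f_k^2-f_{k+1}^2)\ge\frac{\gamma p_0}2f_k^{\gamma-2}E_k^2\ge C^{-1}\|x_{k+1}-x_k\|.$$

Summing, we see that a run started close enough to $x^*$ stays in $U$ and has finite length. The same summation proves (2.7).

In $U$ we have $\mu_{k+1}\le\max\{\mu_k,a_1\bar\mu\}$, so $\{\mu_k\}$ is bounded. An infinite run thus has infinitely many successful iterations. Each of them reduces $f_k^2$ by at least $p_0f_k^{2+q}/(C\mu_k)$, so $f_k\to0$. Finally, (2.5) shows that the algorithm can stop in $U$ only at a solution. □

## 3 Convergence Rate of Algorithm 2.1 and Its Dependence on the Cap

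To identify the constant in the rate we need a slightly stronger hypothesis.

**Assumption 3.1.** Assumption 2.1 holds, together with one of the following conditions.

(a) $v(\gamma+q)>1-\gamma$, that is, $\delta<2-\gamma-(1-\gamma)/v$.

(b) $\delta=v=1$, $F$ is twice continuously differentiable near $x^*$, and

$$w^TF''(x^*)[h,h']=0\quad\text{for all } w\in\ker J(x^*)^T,\ \ h,h'\in\ker J(x^*).$$

Condition (b) says that the equations left after eliminating the regular part of $F$ have no quadratic term.

Put

$$\varepsilon=\frac{c\,f^{1+q/2}}{\gamma\sqrt{\mu_0}},$$

and define the polynomials

$$R_\alpha(\theta)=(1-\theta)(1-\alpha\theta),\qquad G_\alpha(\theta)=\frac{1-R_\alpha(\theta)^2}\theta=2-\theta+(1-\theta)^2(2\alpha-\alpha^2\theta).$$

Call a sequence of iterations *slow* if $x\to x^*$, $\mu$ is bounded, and $E=O(\varepsilon)$ along it. The iterations need not be consecutive or belong to the same run. A subscript $+$ refers to the iteration that follows.

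We first show that slow iterations behave like a fixed linear problem, up to rotations.

**Lemma 3.1.** *Under Assumption 3.1, along a slow sequence we have $r\to1$ and*

$$\hat u=(I-Q)u+o(\varepsilon),\qquad f^2-f_+^2=u^TG_\alpha(Q)u+o(\varepsilon^2). \tag{3.1}$$

*If also $\mu=\mu_0$ along the sequence, then $\varepsilon_+/\varepsilon\to1$, and $W=H_+^{-1/2}H^{1/2}$ satisfies*

$$W^TW\to I,\qquad Q_+=WQW^T+o(1),\qquad u_+=WR_\alpha(Q)u+o(\varepsilon). \tag{3.2}$$

*Proof.* Let $\|h\|_H=O(\varepsilon)$ and $\Delta=J(x+h)-J$. We claim that, uniformly in such $h$,

$$\|\Delta H^{-1/2}\|=o(1),\qquad \|H^{-1/2}\Delta^TF\|=o(\varepsilon). \tag{3.3}$$

We have $\|h\|=O(\varepsilon/\sqrt\lambda)=O(f^{\gamma+q})$, so $\|\Delta\|=O(f^{1-\gamma})$. Thus $\|\Delta\|/\sqrt\lambda=O(f^{q/2})$, which proves the first estimate. Under condition (a) we even have $\|\Delta\|=o(f^{1-\gamma})$. Then $\|\Delta\|f/\sqrt\lambda=o(\varepsilon)$, which proves the second.

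Under condition (b), take any $h'$ with $\|h'\|_H\le1$. Then

$$F^T\Delta h'=F^TF''(x^*)[h,h']+o(f\varepsilon/\lambda).$$

The vectors $F/f$, $\sqrt\lambda\,h/\varepsilon$ and $\sqrt\lambda\,h'$ are bounded. The last two are mapped by $J$ to vectors of size $O(\sqrt\lambda)$, and $J^TF/f=O(\varepsilon/f)\to0$. So the accumulation points of these three vectors lie in the kernels appearing in (b). Hence $F^T\Delta h'=o(f\varepsilon/\lambda)=o(\varepsilon)$, because $\lambda=\mu f$. This proves (3.3).

Integrating (3.3) along the segment from $x$ to $x+h$ gives $\|e(h)\|=o(\varepsilon)$ and $F^Te(h)=o(\varepsilon^2)$. Therefore, whenever $\|h\|_H$ and $\|h'\|_H$ are $O(\varepsilon)$,

$$\|F+Jh'+e(h)\|^2=\|F+Jh'\|^2+o(\varepsilon^2), \tag{3.4}$$

$$H^{-1/2}J(x+h)^TF(x+h)=u+QH^{1/2}h+o(\varepsilon). \tag{3.5}$$

By (2.5), these estimates apply to $d$ and $s$, and $Pred\ge E^2\ge\varepsilon^2/C$ along the sequence. Hence (2.4) gives $r\to1$. In particular, eventually $x_+=x+s$.

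The first formula in (3.1) follows from (2.2). It yields

$$H^{1/2}s=-\big(I+\alpha(I-Q)\big)u+o(\varepsilon).$$

Substituting this in (3.4) gives the second formula in (3.1). Substituting it in (3.5) gives

$$H^{-1/2}J_+^TF_+=R_\alpha(Q)u+o(\varepsilon). \tag{3.6}$$

Now suppose $\mu=\mu_0$. Eventually $\mu_+=\mu_0$, since $r\to1$. By (3.1), $f_+/f\to1$, so $\varepsilon_+/\varepsilon\to1$ and $\lambda_+/\lambda\to1$. Together with (3.3), this gives $H^{-1/2}H_+H^{-1/2}\to I$, which is equivalent to $W^TW\to I$. The rest of (3.2) follows from (3.6) and the identity

$$I-Q_+=(\lambda_+/\lambda)\,W(I-Q)W^T.\qquad\square$$

Next we show that the gradient inequality controls the part of the gradient on which the damping dominates.

**Lemma 3.2.** *Under Assumption 3.1, suppose that $\mu=\mu_0$, $Q\to\bar Q$ and $u/\varepsilon\to w$ along a slow sequence. If $\Pi$ is the orthogonal projector onto $\ker\bar Q$, then $\|\Pi w\|\ge1$.*

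*Proof.* Fix $T>0$ and $0<c'<c$. Take $h$ from Lemma 2.2 with

$$t=T\varepsilon/\sqrt\lambda=Tcf^{\gamma+q}/(\gamma\mu_0).$$

Since $t/f^\gamma\to0$,

$$f^2-\|F(x+h)\|^2\ge\Big(\frac{2c'}\gamma+o(1)\Big)f^{2-\gamma}t=\Big(\frac{2Tc'}c+o(1)\Big)\varepsilon^2. \tag{3.7}$$

Also $\|e(h)\|=O(tf^{1-\gamma})=O(\varepsilon^2/f)$, so $\|F+Jh\|^2\le f^2+O(\varepsilon^2)$. It follows that

$$\|h\|_H^2=\|F+Jh\|^2-f^2-2u^TH^{1/2}h+\lambda\|h\|^2\le O(\varepsilon^2)+2E\|h\|_H .$$

Thus $\|h\|_H=O(\varepsilon)$, and (3.4) applies.

Let $\zeta$ be an accumulation point of $H^{1/2}h/\varepsilon$. From (3.7) and $\lambda\|h\|^2\le T^2\varepsilon^2$ we get

$$-2w^T\zeta-\zeta^T\bar Q\zeta\ge2Tc'/c,\qquad \zeta^T(I-\bar Q)\zeta\le T^2.$$

The second inequality gives $\|\Pi\zeta\|\le T$. Maximizing the left side of the first over the component of $\zeta$ in the range of $\bar Q$, we obtain

$$2T\|\Pi w\|+w^T\bar Q^\dagger w\ge2Tc'/c,$$

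where $\bar Q^\dagger$ is the pseudo-inverse. Divide by $2T$, let $T\to\infty$, and then let $c'\to c$. □

We now study the limiting iteration. Write

$$\rho=1+\sqrt2,\qquad \alpha^*=\rho^2=3+2\sqrt2 .$$

The *Chebyshev caps of period $P$* are the numbers

$$\hat\alpha_j=\sin^{-2}\frac{(2j-1)\pi}{4P},\qquad j=1,\dots,P,$$

repeated cyclically. If $T_P$ is the Chebyshev polynomial of degree $P$, then comparing zeros and differentiating at $\theta=0$ gives

$$\prod_{j=1}^P(1-\hat\alpha_j\theta)=T_P(1-2\theta),\qquad\sum_{j=1}^P\hat\alpha_j=2P^2. \tag{3.8}$$

**Lemma 3.3.** *Let $Q$ be symmetric with spectrum in $[0,1]$, let $\Pi$ be the orthogonal projector onto $\ker Q$, and let $\|\Pi w_0\|\ge1$. For $j\ge0$ define*

$$\hat w_j=(I-Q)w_j,\quad \alpha_j=\min\Big\{\hat\alpha_j,\frac{\|\hat w_j\|^2}{\hat w_j^TQ\hat w_j}\Big\},\quad w_{j+1}=R_{\alpha_j}(Q)w_j,\quad D_j=\tfrac12w_j^TG_{\alpha_j}(Q)w_j,$$

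*where a quotient with zero denominator is $+\infty$. Then*

$$\limsup_{l\to\infty}\frac1l\sum_{j<l}D_j\ge1+\beta$$

*in each of the following cases:*

1. *the cap is a constant $\hat\alpha$, and $\beta=\min\{\hat\alpha,\alpha^*\}$;*
2. *the cap is a constant $\hat\alpha$, the spectrum of $Q$ lies in $\{0,1\}$, and $\beta=\hat\alpha$;*
3. *the caps are a cyclic shift of the Chebyshev caps of period $P$, and $\beta=2P$.*

*Proof.* We have $\Pi\hat w_j=\Pi w_j=\Pi w_0$, so $\|\hat w_j\|\ge1$. The choice of $\alpha_j$ gives $2D_j\ge\|w_j\|^2$. If $\|w_j\|\to\infty$, the conclusion follows at once.

Otherwise $\{w_l\}$ has a bounded subsequence. Since $G_\alpha(0)=2(1+\alpha)$ and $\theta G_\alpha=1-R_\alpha^2$,

$$\sum_{j<l}D_j=\|\Pi w_0\|^2\sum_{j<l}(1+\alpha_j)+\tfrac12\big(w_0^TQ^\dagger w_0-w_l^TQ^\dagger w_l\big).$$

It is therefore enough to prove

$$\liminf_{l\to\infty}\frac1l\sum_{j<l}\alpha_j\ge\beta. \tag{3.9}$$

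*Case 1.* If $\hat\alpha\le1$, then $\alpha_j=\hat\alpha$ for all $j$. So assume $\hat\alpha>1$, in which case $\alpha_j\ge1$. We claim that

$$|R_\alpha(\theta)|\le\exp\big(\theta(\alpha-\alpha^*)/\rho\big),\qquad \alpha\ge1,\ \ 0\le\theta\le1. \tag{3.10}$$

We use $t\le\exp(t-1)$ and $\rho-1/\rho=2$. If $\alpha\theta\ge1$, then

$$|R_\alpha(\theta)|=\rho(1-\theta)\cdot\frac{\alpha\theta-1}\rho\le\exp\Big(\rho(1-\theta)+\frac{\alpha\theta-1}\rho-2\Big),$$

and the exponent equals $\theta(\alpha-\alpha^*)/\rho$. If $\alpha\theta<1$, then $|R_\alpha(\theta)|\le\exp(-2\theta)$, and $-2=(1-\alpha^*)/\rho\le(\alpha-\alpha^*)/\rho$. This proves (3.10).

Let $A_l=\sum_{j<l}(\alpha_j-\beta)$. Since $\beta\le\alpha^*$, (3.10) shows that the component of $w_l$ belonging to an eigenvalue $\theta$ has norm at most $\|w_0\|\exp(\theta A_l/\rho)$. There are finitely many positive eigenvalues. Hence there is $M>0$ such that

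$$A_l\le-M\quad\Longrightarrow\quad\hat w_l^TQ\hat w_l\le1/\hat\alpha .$$

For such $l$ we have $\alpha_l=\hat\alpha\ge\beta$, and so $A_{l+1}\ge A_l$. For every $l$ we have $A_{l+1}\ge A_l-\beta$. Thus $A_l\ge-M-\beta$ for all $l$, which proves (3.9).

*Case 2.* Here $Q\hat w_j=0$, so $\alpha_j=\hat\alpha$ for all $j$.

*Case 3.* We argue from the largest eigenvalue downwards, in the spirit of [10]. Suppose that some component of $w_j$ with a positive eigenvalue does not tend to zero, and let $\theta$ be the largest such eigenvalue. Then

$$\hat w_j^TQ\hat w_j\le(\theta+o(1))\|\hat w_j\|^2.$$

So either $\alpha_j=\hat\alpha_j$, or $1-o(1)\le\alpha_j\theta\le\hat\alpha_j\theta$. In both cases

$$|1-\alpha_j\theta|\le|1-\hat\alpha_j\theta|+o(1).$$

By (3.8), over one period the norm of this component is multiplied by at most

$$(1-\theta)^P|T_P(1-2\theta)|+o(1)\le(1-\theta)^P+o(1).$$

It therefore tends to zero, a contradiction. Hence $Qw_j\to0$, and $\alpha_j=\hat\alpha_j$ for all large $j$. Now (3.8) gives (3.9). □

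**Theorem 3.4.** *Under Assumption 3.1, every infinite run of Algorithm 2.1 converging to $x^*$ satisfies*

$$\limsup_{k\to\infty}k\|F_k\|^q\le\frac{\mu_0\gamma^2}{qc^2(1+\beta)}, \tag{3.11}$$

*where*

1. *$\beta=\min\{\hat\alpha,3+2\sqrt2\}$ for a constant cap $\hat\alpha\ge0$;*
2. *$\beta=\hat\alpha$ for a constant cap, if $\delta<2\gamma v$ or $\operatorname{rank}J(x^*)\ge n-1$;*
3. *$\beta=2P$ for the Chebyshev caps of period $P$.*

*Proof.* Put

$$\Psi_k=\frac{\mu_0\gamma^2}{qc^2f_k^q}.$$

This sequence is nondecreasing and tends to infinity. If (3.11) fails, there is $\nu$ with

$$\liminf_{k\to\infty}\Psi_k/k<\nu<1+\beta.$$

*Step 1: long stretches with little progress.* There are indices $k_i\to\infty$ such that

$$\Psi_{k_i+l}-\Psi_{k_i}\le\nu l,\qquad 1\le l\le i. \tag{3.12}$$

Otherwise, for some $i$, every large $k$ would admit an $l\le i$ with $\Psi_{k+l}-\Psi_k>\nu l$. Chaining these inequalities would give $\liminf\Psi_k/k\ge\nu$.

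*Step 2: these iterations are slow.* Fix $j\ge0$ and let $k=k_i+j$, $i\to\infty$. By (3.12), $\Psi_{k+1}-\Psi_k$ is bounded. Hence $f_{k+1}/f_k\to1$ and

$$\Psi_{k+1}-\Psi_k=(1+o(1))\frac{f_k^2-f_{k+1}^2}{2\varepsilon_k^2}. \tag{3.13}$$

If iteration $k$ is successful, then $p_0E_k^2\le f_k^2-f_{k+1}^2=O(\varepsilon_k^2)$.

If it is not, let $k'$ be the next successful iteration. Since $\mu_k$ stays between $\mu_0$ and a constant, $k'-k$ is bounded. So (3.12) gives $E_{k'}=O(\varepsilon_{k'})$ in the same way. As $x_{k'}=x_k$ and $\mu_{k'}\ge\mu_k$, we have $\varepsilon_{k'}=\varepsilon_k$ and $E_k^2\le(\mu_{k'}/\mu_k)E_{k'}^2$.

Thus $\{k_i+j\}_i$ is slow for every fixed $j$, and $r_{k_i+j}\to1$ by Lemma 3.1. Choose $j_0$ with $a_2^{j_0}\sup_k\mu_k\le\mu_0$. By the update of $\mu_k$, for each $j\ge j_0$ we have $\mu_{k_i+j}=\mu_0$ for all large $i$.

*Step 3: passage to the limit.* Pass to a diagonal subsequence along which $Q_k$, $u_k/\varepsilon_k$ and $W_k$ converge for $k=k_i+j_0+j$ and each $j\ge0$. In case 3, also fix $k_i$ modulo $P$. Denote the limits by $Q^{(j)}$, $w^{(j)}$ and $W^{(j)}$.

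By Lemma 3.2, the projection of $w^{(j)}$ onto $\ker Q^{(j)}$ has norm at least one. So $(I-Q^{(j)})w^{(j)}\ne0$. By (2.2) and (3.1), the step sizes therefore converge to the values $\alpha^{(j)}$ given by the rule of Lemma 3.3. By (3.2), each $W^{(j)}$ is orthogonal, and

$$Q^{(j+1)}=W^{(j)}Q^{(j)}(W^{(j)})^T,\qquad w^{(j+1)}=W^{(j)}R_{\alpha^{(j)}}(Q^{(j)})w^{(j)}.$$

Hence $w_j=(W^{(j-1)}\cdots W^{(0)})^Tw^{(j)}$ is a sequence as in Lemma 3.3, with the fixed matrix $Q=Q^{(0)}$.

By (3.1) and (3.13), the increments $\Psi_{k+1}-\Psi_k$ converge to the corresponding $D_j$. Then (3.12) gives

$$\sum_{j<l}D_j\le\nu(l+j_0)\quad\text{for all }l.$$

In cases 1 and 3 this contradicts Lemma 3.3.

*Step 4: case 2.* It remains to check that the spectrum of $Q^{(0)}$ lies in $\{0,1\}$. The eigenvalues of $Q_k$ are $\sigma^2/(\sigma^2+\lambda_k)$, where $\sigma$ runs over the singular values of $J_k$. The largest $\operatorname{rank}J(x^*)$ of them tend to one.

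If the rank is at least $n-1$, at most one eigenvalue remains, and its limit is zero because $\ker Q^{(0)}\ne\{0\}$. If $\delta<2\gamma v$, then by (2.7) the remaining singular values satisfy

$$\sigma^2\le\kappa_{hj}^2\|x_k-x^*\|^{2v}=O(f_k^{2\gamma v})=o(\lambda_k),$$

so the corresponding eigenvalues tend to zero. In both situations Lemma 3.3 again gives a contradiction. □

**Remark 3.5.** The threshold $\delta=2\gamma v$ also appears in the superlinear result [11, Theorem 3.5]. Here it decides whether a singular value of $J_k$ can be comparable with $\sqrt{\lambda_k}$. Such a singular value gives an eigenvalue $\theta\in(0,1)$, which the two steps multiply by $R_\alpha(\theta)$. The critical case is $R_{\alpha^*}(2-\sqrt2)=-1$.

## 4 Sharpness of the Convergence Rate

Throughout this section, $\gamma(1+v)\le1$, $q>0$, and either $v(\gamma+q)>1-\gamma$ or $\delta=v=1$. Put $m=1/\gamma$ and $\mu_1=\mu_0$.

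It suffices to treat $c=1$. Indeed, replacing $F(x)$ by $F(cx)$ multiplies the constant in (1.5) by $c$, and has the same effect on the residuals of the algorithm as replacing every $\mu_k$ by $\mu_k/c^2$.

**Lemma 4.1.** *The function $F(x)=|x|^m$ on $R$ satisfies Assumption 3.1 at $0$ with $c=1$. For periodic caps with mean $\bar\alpha$ and all small $x_1>0$, the run converges to $0$ and*

$$\lim_{k\to\infty}k\|F_k\|^q=\frac{\mu_0\gamma^2}{q(1+\bar\alpha)}.$$

*Proof.* The assumptions hold because $m\ge1+v$, and $m>2$ if $\delta=v=1$.

For $x>0$ and $\mu=\mu_0$, put $\tau=mx^{mq}/\mu_0$. Both $d$ and $\hat d$ equal $-\tau x(1+O(\tau))$. Also $\tilde\alpha=1+1/(m\tau)$ and $E\le\varepsilon$. For small $x$ the cap is therefore active, and Lemma 3.1 gives $r>p_2$. So $\mu_k=\mu_0$ throughout, and

$$1/\tau_{k+1}=1/\tau_k+mq(1+\hat\alpha_k)+O(\tau_k).$$

Since $f_k^q=\mu_0\tau_k/m$, the result follows. □

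For the second example let $\delta\ge2\gamma v$ and $\ell=m\delta/2$. Then $\ell\ge v$ and $m-1-\ell=mq/2>0$. For $x=(\chi,z)\in R^2$ and a parameter $b\ge1$, define

$$F(\chi,z)=\big(2^{1/4}\sqrt{\mu_0}\,\chi L^\ell,\ L^m\big),\qquad L=(z^2+b\chi^2)^{1/2}. \tag{4.1}$$

For $\gamma=1/4$ and $\delta=v=1$, this is a polynomial map of degree four.

**Theorem 4.2.** *The map (4.1) satisfies Assumption 3.1 at $0$ with $c=1$. Let $b$ be sufficiently large, and let the cap be any constant $\hat\alpha>3+2\sqrt2$. Then there is an open set $\Omega$, with $0$ in its closure, such that every run with $x_1\in\Omega$ converges to $0$, never reaches the cap, and satisfies*

$$\alpha_k\to3+2\sqrt2,\qquad k\|F_k\|^q\to\frac{\mu_0\gamma^2}{q(4+2\sqrt2)}. \tag{4.2}$$

*Proof. Step 1: the assumptions.* The components $F^{(1)},F^{(2)}$ are smooth away from $0$. They are positively homogeneous of degrees $1+\ell$ and $m$, both at least $1+v$. So $J$ is locally Hölderian of order $v$. If $\delta=v=1$, both degrees exceed two, so $F$ is twice continuously differentiable with $F''(0)=0$.

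Let $\psi=\|F\|^\gamma$. Euler's identity gives

$$x^T\nabla\psi=\gamma f^{\gamma-2}\big((1+\ell)(F^{(1)})^2+m(F^{(2)})^2\big). \tag{4.3}$$

Consider a sequence $x\to0$ along which $\nabla\psi$ is bounded. By (4.3), $f=O(\|x\|^m)$. Both $F^{(1)}\partial_\chi F^{(1)}$ and $F^{(2)}\partial_\chi F^{(2)}$ have the sign of $\chi$, and $\partial_\chi F^{(1)}\ge C^{-1}\|x\|^\ell$. Hence

$$|\partial_\chi\psi|\ge C^{-1}f^{\gamma-1}\|x\|^\ell\,\frac{|F^{(1)}|}f\ge C^{-1}\|x\|^{-mq/2}\,\frac{|F^{(1)}|}f .$$

It follows that $F^{(1)}/f\to0$. Now (4.3) gives $\|\nabla\psi\|\ge(1+o(1))L/\|x\|\ge1+o(1)$. This proves (1.5) with $c=1$.

*Step 2: rescaling one iteration.* For $z>0$, $\chi\ne0$ and $\mu=\mu_0$, introduce

$$\tau=\frac m{\mu_0}z^{mq},\qquad \xi=\frac\chi{\tau z},\qquad |\xi|=\frac\rho{\sqrt2}\exp(\eta).$$

We consider $|\eta|\le1$ and small $\tau$. Constants in the $O$-terms may depend on $b$.

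Write displacements from $x$ as $\tau z(X,Z)$. Divide $F$ by $\sqrt{\mu_0}\,\tau z^{1+\ell}$ and $\lambda$ by $\mu_0z^{2\ell}$. This changes neither the iteration nor $\tilde\alpha$. The rescaled map is

$$\mathcal F(X,Z)=\big(2^{1/4}(\xi+X)\Lambda^\ell,\ (m\tau)^{-1/2}\Lambda^m\big),\qquad \Lambda^2=(1+\tau Z)^2+b\tau^2(\xi+X)^2.$$

Let $\mathcal J=\mathcal F'(0,0)$ and $\Lambda_0=\Lambda(0,0)$. The second row of $\mathcal J$ is $(m\tau)^{1/2}\Lambda_0^{m-2}(b\tau\xi,1)$, and the rescaled LM parameter is

$$\bar\lambda=(\Lambda_0^{2m}+\sqrt2\,m\tau\xi^2\Lambda_0^{2\ell})^{\delta/2}.$$

Thus $\mathcal J^T\mathcal J$, $\bar\lambda$ and $\mathcal J^T\mathcal F$ are smooth in $\tau$ at $\tau=0$, and

$$\begin{aligned}
\mathcal J^T\mathcal J&=\operatorname{diag}(\sqrt2,0)+\tau M_1(\xi)+O(\tau^2),\\
\bar\lambda&=1+\tau M_2(\xi)+O(\tau^2),\\
\mathcal J^T\mathcal F(X,Z)&=\big(\sqrt2(\xi+X)+b\tau\xi,\ 1\big)^T+\tau M_3(\xi,X,Z)+O(\tau^2).
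\end{aligned} \tag{4.4}$$

Here $M_1,M_2,M_3$ are smooth and do not depend on $b$, since $b$ enters $\Lambda$ only at order $\tau^2$.

For $\xi\neq0$, the two steps and $\tilde\alpha$ depend smoothly on the data in (4.4). Their first-order terms in $\tau$ are therefore sums of two contributions. One comes from $M_1,M_2,M_3$ and is independent of $b$. The other comes from the displayed term $b\tau\xi$.

To compute the latter, omit $M_1,M_2,M_3$ and the remainders. The rescaled steps are then

$$d=\Big(-\frac{(\sqrt2+b\tau)\xi}\rho,\,-1\Big),\qquad \hat d=\Big(-\frac{(\sqrt2+b\tau)\xi}{\rho^2},\,-1\Big),$$

and

$$\tilde\alpha=\frac\rho{\sqrt2}+\frac{\rho^4}{\sqrt2(\sqrt2+b\tau)^2\xi^2}.$$

With $\alpha=\tilde\alpha$, the first coordinate of the trial point, divided by $\tau z$, is

$$\xi+d^{(1)}+\tilde\alpha\hat d^{(1)}=-\frac{\rho^2}{2\xi}\Big(\frac{\sqrt2}{\sqrt2+b\tau}+\frac{b\tau}{\sqrt2}\exp(2\eta)\Big).$$

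Now restore the omitted terms. To obtain $\xi_+$ we must also multiply by $(z/z_+)^{1+mq}$. Since

$$z_+/z=1-\tau(1+\tilde\alpha)+O(\tau^2),$$

the first-order term of this factor is independent of $b$. Consequently, if the uncapped step is taken and accepted, then

$$\tilde\alpha=\frac{\rho+\rho^2\exp(-2\eta)}{\sqrt2}+O(\tau), \tag{4.5}$$

$$\frac1{\tau_+}=\frac1\tau+mq(1+\tilde\alpha)+O(\tau), \tag{4.6}$$

$$\eta_+=-\eta+\tau g(\eta)+O(\tau^2),\qquad g(\eta)=g_0(\eta)+\frac b{\sqrt2}\big(\exp(2\eta)-1\big). \tag{4.7}$$

The function $g_0$ is smooth and independent of $b$. By the symmetry $\chi\mapsto-\chi$, it is the same for both signs of $\xi$. At $\eta=0$, the leading term of (4.5) equals $\rho^2=\alpha^*$.

*Step 3: an invariant region.* Fix $b$ so large that $g'(0)=g_0'(0)+\sqrt2\,b>0$. Put $\vartheta=\eta-\tau g(0)/2$. By (4.6) and (4.7),

$$\vartheta_+=-\vartheta+\tau\big(g(\vartheta)-g(0)\big)+O(\tau^2).$$

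Choose $\vartheta_0\in(0,1/2)$ so small that, on $[-\vartheta_0,\vartheta_0]$, we have $g'\ge c_1$ for some $c_1>0$ and the leading term of (4.5) is less than $\hat\alpha$. Let

$$\Omega=\{(\chi,z):\ z>0,\ \chi\neq0,\ \tau<\tau_0,\ |\vartheta|<\vartheta_0\}.$$

For small $\tau_0$ the cap is inactive on $\Omega$.

On $\Omega$ the rescaled value of $E$ is bounded, and the scaling factor $\sqrt{\mu_0}\,\tau z^{1+\ell}$ equals $(1+O(\tau))\varepsilon$. So every sequence in $\Omega$ tending to $0$, with $\mu=\mu_0$, is slow. By Lemma 3.1, after decreasing $\tau_0$ we have $r>p_2$ throughout $\Omega$. Hence the step is accepted, $\mu_+=\mu_0$, and (4.5)–(4.7) apply.

Decreasing $\tau_0$ once more, we have on $\Omega$

$$0<\tau_+<\tau,\qquad |\vartheta_+|\le(1-c_1\tau)|\vartheta|+C\tau^2<\vartheta_0. \tag{4.8}$$

Thus $\Omega$ is invariant.

By (4.6), $\tau_k$ is of exact order $1/k$. In particular, $\tau_k\to0$ and $\sum\tau_k=\infty$, so (4.8) gives $\vartheta_k\to0$. Then $\eta_k\to0$, and $\alpha_k\to\alpha^*$ by (4.5). Finally, (4.6) gives

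$$k\tau_k\to\frac1{mq(1+\alpha^*)},$$

and $f_k^q=(1+o(1))\mu_0\tau_k/m$. This proves (4.2). □

Combining Theorem 3.4, Lemma 4.1 and Theorem 4.2 gives the exact worst case.

**Corollary 4.3.** *Fix $\gamma,v,\delta$ as at the beginning of this section, and fix $c,\mu_0>0$. Let $K$ be the supremum of $\limsup_k k\|F_k\|^q$ over all dimensions $n$, all $F$ and $x^*$ satisfying Assumption 3.1, and all infinite runs of Algorithm 2.1 converging to $x^*$. Then the supremum is attained, and*

$$K=\frac{\mu_0\gamma^2}{qc^2(1+\beta)},\qquad
\beta=\begin{cases}\hat\alpha,&\text{constant cap }\hat\alpha,\ \ \delta<2\gamma v,\\ \min\{\hat\alpha,3+2\sqrt2\},&\text{constant cap }\hat\alpha,\ \ \delta\ge2\gamma v,\\ 2P,&\text{Chebyshev caps of period }P.\end{cases}$$

**Remark 4.4.** The runs in Theorem 4.2 never reach the cap, so they are unchanged if the cap is removed. The barrier is thus caused by the line search itself. Chebyshev caps of period $3$ already give the factor $7$, which exceeds $4+2\sqrt2\approx6.83$.

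## 5 Conclusions

Under Assumption 3.1, the accelerated modified LM method needs at most $(K+o(1))\epsilon^{-q}$ iterations to reach $\|F_k\|\le\epsilon$ along any run converging to $x^*$. For $\gamma(1+v)\le1$, Corollary 4.3 gives the best possible $K$. The worst-case gain over the LM method is $1+\hat\alpha$ when $\delta<2\gamma v$. When $\delta\ge2\gamma v$, it stops growing at $\hat\alpha=3+2\sqrt2$, and periodic Chebyshev caps remove this limit.

These statements compare asymptotic worst-case constants for the same $\mu_0$ and $\delta$. They do not compare the methods on each individual problem, and the worst-case exponent $1/q$ is the same for all the caps considered. The proofs use the gradient inequality, which is stronger than the Hölderian local error bound. They do not cover $\delta>1$, or $\delta=1$ without the condition on second derivatives.
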